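# Sharp limits of single-bandwidth double-smoothing for bias reduction in local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-smoothing fits local lines with one bandwidth $h$ and averages their values at the target point $x$. For a twice differentiable design density, this lowers the bias from order $h^2$ to order $h^4$. We determine how much further a second step can go if it sees only these lines. The setting is an interior point with curvature bounded away from zero, the Epanechnikov kernel, and an unknown design density with Hölder exponent $\alpha>0$. The second step may be nonlinear, but must be Lipschitz in the supremum norm, which keeps the stochastic error of order $(nh)^{-1/2}$.

Suppose that the lines are centered within $Rh$ of $x$ and the regression function is smooth enough. The best worst-case asymptotic bias has order $h^{2+\alpha}$ for $R<1$ and $h^{\max(4,2+\alpha)}$ for $R=1$. For every $R>1$ it is limited only by the smoothness of the regression function. Rules using only the fitted values at $x$ cannot improve on the order $h^{\min(4,2+\alpha)}$ of double-smoothing. For rules linear in the intercepts and slopes, with $R\ge1$, the exact order is $h^{\min(4,2+2\alpha)}$, and an explicit estimator attains it.

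*Keywords:* Asymptotic bias; Design density; Identifiability; Local linear regression; Lower bound; Nonparametric regression

## 1. Introduction

Local linear regression needs only $2\times2$ design matrices, which is attractive when data are sparse, but its bias has order $h^2$ however smooth the regression function is (Fan and Gijbels, 1996). Several methods keep the local lines and reduce the bias in a second step. Choi and Hall (1998) obtained order $h^4$ by combining three lines. He and Huang (2009) obtained the same order by integrating over all nearby lines, with the stated aim of using all the information in them. A case of their double-smoothing estimator also appears in Huang and Chen (2008).

In this paper we ask how much information the lines contain. The difficulty is that they depend on both the regression function $m$ and the design density $f$, so that a change in $f$ can hide a change in $m$. We allow as a second step any function of the lines that is Lipschitz in the supremum norm. For the Epanechnikov kernel, at an interior point where $m''$ is bounded away from zero, we find the exact order of the best worst-case asymptotic bias.

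The answer changes abruptly at the last lines whose windows contain the target point. Suppose that $f$ is known only to have two bounded derivatives. Then no such function of the lines whose windows contain the target improves on $h^4$, even if $m$ is a polynomial. In this sense the estimator of He and Huang cannot be improved. If the range of centers is enlarged by any fixed factor greater than one, a nonlinear second step attains the full order allowed by the smoothness of $m$, for every positive Hölder exponent of $f$. We also show that separate weights for intercepts and slopes give order $h^4$ when $m$ has four bounded derivatives and $f$ is merely Lipschitz.

Related constructions include skewing in density estimation (Cheng et al., 2000), combinations of nearby fits that reduce or stabilize the variance (Cheng et al., 2007; Nishida, 2017), and extrapolation over several bandwidths (Cheng et al., 2018). These papers analyze particular combinations. We know of no earlier lower bound over general second steps. Estimators that return to the raw data, such as local polynomials of higher degree, are not subject to our bounds.

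Section 2 reviews double-smoothing and defines the second steps. Section 3 gives the exact orders of bias and the resulting rates. Section 4 presents the constructions behind them, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. Local linear regression and double-smoothing

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$$Y=m(X)+\sigma(X)\varepsilon .$$
Here $X$ has density $f$ on $[0,1]$, $\sigma$ is a fixed bounded function, and $\varepsilon$ is independent of $X$ with mean 0 and variance 1. The local line centered at $w$ has coefficients $(\hat\beta_0(w),\hat\beta_1(w))$ minimizing
$$\sum_{i=1}^n\{Y_i-\beta_0-\beta_1(X_i-w)\}^2K\Big(\frac{X_i-w}{h}\Big).\tag{1}$$
Throughout, $K$ is the density proportional to $(1-u^2)^k$ on $[-1,1]$, for an integer $k\ge1$. The Epanechnikov, biweight and triweight kernels have $k=1,2,3$. Put
$$\mu_j=\int u^jK(u)\,du,\qquad q(u)=u^2-\mu_2,\qquad \tau=\mu_4-\mu_2^2>0 .$$

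Fix a target $x\in(0,1)$ and a number $R>0$, called the *reach*. The output of the first step is
$$\hat\theta(t)=\big(\hat\beta_0(x+ht),\ h\hat\beta_1(x+ht)\big),\qquad t\in I=[-R,R].$$
We set $\hat\theta=0$ if one of these lines is not unique. The double-smoothing estimator with weight distribution $L$ is
$$\hat m_L(x)=\int\{\hat\theta_0(t)-t\hat\theta_1(t)\}\,L(dt).\tag{2}$$
The integrand is the fitted value at $x$ of the line centered at $x+ht$. A three-point $L$ gives the estimator of Choi and Hall (1998). When $L$ has density $K$, the reach is 1 and the leading bias is $-\tau h^4(fm'')''(x)/\{4f(x)\}$ (Huang and Chen, 2008, Theorem 3).

A *rule* is a real function $T$ of a continuous pair $y=(y_0,y_1)$ on $I$, and it gives the estimator $T(\hat\theta)$. It may depend on $h$, on $x$ and on the class $\mathcal F$ below, but it sees the data only through $\hat\theta$. It is *$\Lambda$-stable* if
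$$|T(y)-T(y')|\le\Lambda\|y-y'\|,\qquad \|y\|=\sup_{t\in I}\max\{|y_0(t)|,|y_1(t)|\}.$$
We distinguish three types.

* A *value rule* depends only on the fitted values $t\mapsto y_0(t)-ty_1(t)$. Signed averages and medians of these values are examples.
* A *linear rule* is a linear function of $y$.
* A *general rule* has no further restriction.

The estimator (2) is both a value rule and a linear rule.

Let $\theta_h(m,f)$ denote the population lines, defined like $\hat\theta$ with (1) replaced by its expectation. The *asymptotic bias* of $T$ is
$$b_h(T;m,f)=T\{\theta_h(m,f)\}-m(x).$$
Theorem 2 shows that, for a stable rule, this is the estimation error up to $O_p\{(nh)^{-1/2}\}$.

For $a>0$, let $j$ be the largest integer strictly less than $a$. Let $\|\varphi\|_a$ be the maximum of the supremum norms of $\varphi,\dots,\varphi^{(j)}$ and the Hölder constant of order $a-j$ of $\varphi^{(j)}$ on $[0,1]$. Fix $s>2$, $\alpha>0$ and $C_0\ge3$. The class $\mathcal F$ consists of the pairs $(m,f)$, with $f$ a density, such that
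$$\|m\|_s\le C_0,\qquad \|f\|_\alpha\le C_0,\qquad f\ge1/C_0,\tag{3}$$
$$|m''(x)|\ge1.\tag{4}$$
Condition (4) describes the situation in which local linear regression has a bias of order $h^2$ to remove.

## 3. Limits of bias reduction

**Table 1.** The exponent $\gamma$.

| Type of rule | $R<1$ | $R=1$ | $R>1$ |
|---|---|---|---|
| Value | $\min(4,2+\alpha)$ | $\min(4,2+\alpha)$ | $\min(4,2+\alpha)$ |
| Linear | $\min(4,2+\alpha)$ | $\min(4,2+2\alpha)$ | $\min(4,2+2\alpha)$ |
| General | $2+\alpha$ | $\max(4,2+\alpha)$ | $\infty$ |

**Theorem 1.** *Let $K$ be the Epanechnikov kernel. Fix $R>0$ and a type of rule, and put $\rho=\min(s,\gamma)$ with $\gamma$ from Table 1. There is a $\Lambda_0$ such that, for each $\Lambda\ge\Lambda_0$, some constants $0<c<C<\infty$ satisfy*
$$ch^{\rho}\le\inf_T\ \sup_{(m,f)\in\mathcal F}|b_h(T;m,f)|\le Ch^{\rho}\tag{5}$$
*for all small $h$. The infimum is over the $\Lambda$-stable rules of that type. The same holds for every $k\ge2$, except that the entry for general rules with $R=1$ is not asserted.*

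The next result turns these orders into rates of convergence.

**Theorem 2.** *Let $h\to0$ and $nh\to\infty$, and let $T_n$ be $\Lambda$-stable rules, with $R$ and $\Lambda$ fixed.*

*(a) Uniformly over the pairs satisfying (3),*
$$T_n(\hat\theta)-m(x)=b_h(T_n;m,f)+O_p\{(nh)^{-1/2}\}.$$

*(b) Suppose that $\sigma\equiv1$ and $\varepsilon$ is normal. In each case covered by Theorem 1 there is a $c>0$ such that, if the $T_n$ are of the given type,*
$$\liminf_{n\to\infty}\ \sup_{(m,f)\in\mathcal F}P\Big[\,|T_n(\hat\theta)-m(x)|\ge c\{h^\rho+(nh)^{-1/2}\}\Big]\ge\frac14 .$$

The best rate over these bandwidths and rules is therefore $n^{-\rho/(2\rho+1)}$. For example, take the Epanechnikov kernel, a Lipschitz design density ($\alpha=1$) and $s=6$.

* The best rate for value rules, including double-smoothing, is $n^{-3/7}$ at every reach.
* At reach 1 a linear rule attains $n^{-4/9}$, and no stable rule does better.
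* At any larger reach linear rules remain at $n^{-4/9}$, while a nonlinear rule attains $n^{-6/13}$, the optimal rate for estimators with access to all the data (Stone, 1980).

## 4. Three constructions

The results of this section hold for every $k\ge1$. Write $m_0(w)=(w-x)^2$.

### 4.1. Different regression functions with identical local lines

When $R<1$, information is lost exactly, and the lower bound needs no stability assumption.

**Theorem 3.** *Let $R<1$. There is a $c>0$ such that, for all small $h$, some infinitely differentiable density $f_h$ satisfies $(m_0+ch^{2+\alpha},f_h)\in\mathcal F$ and*
$$\theta_h(m_0+ch^{2+\alpha},f_h)(t)=\theta_h(m_0,1)(t)\qquad\text{for all }|t|\le R .$$

Thus a parabola can be raised by a constant, and the design adjusted, without moving any of these population lines.

### 4.2. A linear estimator for rough designs

For $j=0,1$ define
$$\kappa_j(t)=\int_t^\infty v^jK(v)q(v)\,dv,\qquad \omega=\frac1{6\tau}\int v^4K(v)q(v)\,dv .$$
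Both $\kappa_j$ vanish outside $[-1,1]$. Consider the linear rule of reach 1
$$T^*(y)=\frac1\tau\int_{-1}^1\big\{(\kappa_1-\omega\kappa_1'')\,y_0-\mu_2(\kappa_0-\omega\kappa_0'')\,y_1\big\}\,dt .$$
For the Epanechnikov kernel, $\kappa_0(t)=\frac3{20}t(1-t^2)^2$, $\kappa_1(t)=\frac1{40}(1-t^2)^2(1+5t^2)$, $\tau=8/175$ and $\omega=1/9$. The estimator is then
$$\begin{aligned}T^*(\hat\theta)={}&\frac{35}{192}\int_{-1}^1(1+45t^2-77t^4+15t^6)\,\hat\beta_0(x+ht)\,dt\\&-\frac{7h}{96}\int_{-1}^1(21t-38t^3+9t^5)\,\hat\beta_1(x+ht)\,dt .\end{aligned}\tag{6}$$
It uses exactly the same lines as double-smoothing with $L=K$.

**Theorem 4.** *The following bounds hold uniformly under (3), without (4).*

*(a) If $L$ is a symmetric finite signed measure on $I$ with total mass 1 and $\int t^2L(dt)=\mu_2$, then (2) has asymptotic bias $O(h^{\min(s,4,2+\alpha)})$.*

*(b) The rule $T^*$ has asymptotic bias $O(h^{\min(s,4,2+2\alpha)})$.*

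For a quadratic $m$, the weights of $T^*$ cancel the first-order effect of every perturbation of the uniform design. This is an instance of orthogonality to a nuisance parameter (see Chernozhukov et al., 2018).

### 4.3. A nonlinear second step

**Theorem 5.** *Let $\gamma=2+\alpha$ if $R<1$, $\gamma=\max(k+3,2+\alpha)$ if $R=1$, and $\gamma=\infty$ if $R>1$. There are constants $\Lambda_0$ and $C$ such that, for all small $h$ and any two pairs in $\mathcal F$,*
$$|m_1(x)-m_2(x)|\le\Lambda_0\|\theta_h(m_1,f_1)-\theta_h(m_2,f_2)\|+Ch^{\min(s,\gamma)} .\tag{7}$$
*Consequently the rule*
$$T(y)=\inf_{(m,f)\in\mathcal F}\big\{m(x)+\Lambda_0\|y-\theta_h(m,f)\|\big\}\tag{8}$$
*is $\Lambda_0$-stable and satisfies $|b_h(T;m,f)|\le Ch^{\min(s,\gamma)}$ on $\mathcal F$. There is an $R_0$, depending only on $s$ and $k$, such that (4) may be dropped from the definition of $\mathcal F$ when $R\ge R_0$.*

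Inequality (7) bounds a modulus of continuity, as in optimal recovery (Donoho, 1994), and (8) is the extension formula of McShane (1934).

The threshold $R=1$ has a simple source. Derivatives of the lines with respect to their center respond to the design at the two ends of the window. For $R<1$, no point is an end of two windows in use, so the design can be altered independently on the left and on the right. This provides two free functions with which to match intercepts and slopes. For $R>1$, a whole interval of points is seen from both sides, and that freedom disappears. A threshold of the same kind occurs in the local two-circles theorem of Berenstein and Gay (1986).

## 5. Discussion

In terms of the order of worst-case bias, double-smoothing exhausts the fitted values at $x$, but it does not exhaust the lines. Weighting the slopes separately, as in (6), halves the design smoothness needed for order $h^4$. Going beyond $h^4$ with one bandwidth requires a nonlinear rule. For the Epanechnikov kernel, a stable rule also needs either a design with more than two derivatives or lines whose windows miss the target.

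The rule (8) depends on the constants of $\mathcal F$. It establishes attainability and is not proposed for routine use. The lower bound for general rules at $R=1$ is proved only for the Epanechnikov kernel, and it does not cover rules that differentiate $\hat\theta$, since these are not stable in our sense. We have not treated boundary points, or general rules near an inflection point when $R<R_0$.

## Appendix. Proofs

### A.1. Preliminaries

Let $J=[-R-1,R+1]$. Norms without a subscript are supremum norms over $I$ or $J$, and $\mathcal P_p$ denotes the polynomials of degree at most $p$. Constants never depend on $h$ or on the pair $(m,f)$. With $e(v)=(1,v/\mu_2)^T$, define
$$\mathcal A\varphi(t)=\int K(v)e(v)\varphi(t+v)\,dv,\qquad \mathcal B\varphi(t)=\int K(v)q(v)e(v)\varphi(t+v)\,dv .$$
Writing $u^j$ for the monomial, we have
$$\mathcal Au^2=(t^2+\mu_2,\,2t),\quad \mathcal B1=0,\quad \mathcal Bu=(0,\,\tau/\mu_2),\quad \mathcal Bu^2=(\tau,\,2\tau t/\mu_2).\tag{A.1}$$

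For $g$ with $\|g-1\|\le1/2$, put
$$S_g(t)=\int K(v)e(v)(1,v)\,g(t+v)\,dv,\qquad \theta(M,g)=S_g^{-1}\mathcal A(Mg).$$
Up to a row scaling, $S_g$ is a Gram matrix with eigenvalues bounded below. Both $S_g$ and its inverse differ from the identity by $O(\|g-1\|)$. The map $M\mapsto\theta(M,g)$ is linear and bounded, reproduces straight lines, and is unchanged when $g$ is multiplied by a constant. The population lines are $\theta_h(m,f)=\theta(M,g)$ with
$$M(u)=m(x+hu),\qquad g(u)=f(x+hu)\Big/\int K(v)f(x+hv)\,dv .\tag{A.2}$$
Under (3), $\|g-1\|\le Ch^{\min(\alpha,1)}$.

For any pair $y$,
$$\theta(M,g)(t)-y(t)=S_g(t)^{-1}\int K(v)e(v)\{M(t+v)-y_0(t)-y_1(t)v\}\,g(t+v)\,dv.\tag{A.3}$$
When $M=u^2$ and $y=\mathcal Au^2$, the expression in braces is $q(v)$. Since $\mathcal Bg=\mathcal B(g-1)$, it follows that
$$\theta(u^2,g)=\mathcal Au^2+\mathcal Bg+O(\|g-1\|^2).\tag{A.4}$$

The first lemma is a cross-convolution identity of the kind used in blind channel identification (Xu et al., 1995). Define
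$$\Gamma y(z)=\frac1\tau\int\{\kappa_1(t)y_0(z+t)-\mu_2\kappa_0(t)y_1(z+t)\}\,dt .$$

**Lemma 1.** *(a) $\Gamma\mathcal B\varphi=0$ for every continuous $\varphi$.*

*(b) $\Gamma\mathcal A$ is a bijection of each $\mathcal P_p$, and $\Gamma\mathcal AP=P+\omega P''$ for $P\in\mathcal P_3$.*

*(c) For continuous $y$ and $0\le i\le k+2$, $|(\Gamma y)^{(i)}(0)|\le C\sup_{|t|\le1}|y(t)|$.*

*Proof.* We have $\kappa_j'(v)=-v^jK(v)q(v)$. Hence $\Gamma\mathcal B\varphi(z)$ is the integral of $\varphi(z+\cdot)$ against $(\kappa_0*\kappa_1'-\kappa_1*\kappa_0')/\tau$, which is zero. This proves (a).

Similarly, $\Gamma\mathcal A\varphi(z)=\int W(u)\varphi(z+u)\,du$, where $W=\{\kappa_1*K-\kappa_0*(vK)\}/\tau$. Since $\kappa_0$ is odd and $\kappa_1$ is even, $W$ is even. Integration by parts gives $\int\kappa_1=\tau$, $\int v\kappa_0=\tau/2$ and $\int v^2\kappa_1=2\omega\tau$. Thus $\int W=1$ and $\int u^2W=2\omega$. In particular $\Gamma\mathcal A$ preserves the leading term of every polynomial, and (b) follows.

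Finally, $\kappa_j$ is a polynomial on $[-1,1]$ with zeros of order $k+1$ at $\pm1$. Its distributional derivatives up to order $k+2$ are therefore finite measures on $[-1,1]$, which gives (c). ∎

Put $d=2k+4$ and $r=k+3$. For a function $F$, write $F_\pm(t)=F(t\pm1)$.

**Lemma 2.** *For $|\lambda|<1-\mu_2$ there is a $2\times2$ differential operator $\mathcal D_\lambda$ of order $r$, with constant coefficients affine in $\lambda$ and an invertible leading matrix, such that every $F\in C^d$ satisfies*
$$\int K(v)\{q(v)+\lambda\}e(v)F^{(d)}(t+v)\,dv=\mathcal D_\lambda(F_+,F_-)(t).$$
*On any interval, the solutions of $\mathcal D_0\Phi=0$ are the pairs $(Q_+,Q_-)+aZ$ with $Q\in\mathcal P_d$ and $a\in\mathbb R$. Here $Z(t)=((t+1)^{d+1}+z_0,\,(t-1)^{d+1})$ for a constant $z_0\ne0$.*

*Proof.* On $[-1,1]$, $b=K(q+\lambda)e$ is a vector polynomial of degree $d-1$ with zeros of order $k$ at $\pm1$. Integrating by parts $d$ times turns the integral into
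$$\sum_{i=k}^{d-1}(-1)^i\big\{b^{(i)}(1)F_+^{(d-1-i)}(t)-b^{(i)}(-1)F_-^{(d-1-i)}(t)\big\}.$$
This defines $\mathcal D_\lambda$, of order $d-1-k=r$. The columns of its leading matrix are nonzero multiples of $e(1)$ and $e(-1)$, so that matrix is invertible.

The solution space of $\mathcal D_0\Phi=0$ therefore has dimension $2r=d+2$. Since $\mathcal B1=0$, the pairs $(Q_+,Q_-)$ form a subspace of dimension $d+1$. By (A.1),
$$\mathcal D_0\big((t+1)^{d+1},(t-1)^{d+1}\big)=\big(0,\,(d+1)!\,\tau/\mu_2\big).$$
Also $\mathcal D_0(1,0)=-b^{(d-1)}(1)$. Its first component is zero and its second is not, because the components of $b$ have degrees $d-2$ and $d-1$. Hence $\mathcal D_0Z=0$ for some $z_0\neq0$. The pair $Z$ has degree $d+1$, so it supplies the remaining dimension. ∎

### A.2. Proof of Theorem 3

Let $F^0(u)=u^d/d!$ and $\Phi^0=(F^0_+,F^0_-)$, so that $\mathcal D_0\Phi^0=0$. Let $\Phi^\lambda=(\Phi^\lambda_+,\Phi^\lambda_-)$ solve $\mathcal D_\lambda\Phi^\lambda=0$ with the same initial data at $t=0$ as $\Phi^0$. The equivalent first-order system has a constant matrix that depends smoothly on $\lambda$. Hence $\Phi^\lambda-\Phi^0$ and each of its derivatives are $O(\lambda)$ on $[-1,1]$.

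Since $R<1$, there is a smooth $\chi$ with compact support in $(-1,1)$ that equals 1 near $I$. Define
$$F^\lambda(u)=F^0(u)+\{\chi(\Phi^\lambda_+-\Phi^0_+)\}(u-1)+\{\chi(\Phi^\lambda_--\Phi^0_-)\}(u+1),\qquad g_\lambda=(F^\lambda)^{(d)} .$$
The two corrections are supported in $(0,2)$ and $(-2,0)$, so $(F^\lambda_+,F^\lambda_-)=\Phi^\lambda$ near $I$. Lemma 2 gives
$$\int K(v)e(v)\{q(v)+\lambda\}g_\lambda(t+v)\,dv=0,\qquad t\in I .$$
By (A.3), this says that $\theta(u^2+\lambda,g_\lambda)=\mathcal Au^2=\theta(u^2,1)$ on $I$.

The function $g_\lambda-1$ is smooth, is supported in $[-2,2]$ and has integral zero. It is $O(\lambda)$, as is each of its derivatives. Take $\lambda=ch^\alpha$ and $f_h(w)=g_\lambda\{(w-x)/h\}$. For small $h$ this is a density on $[0,1]$, and $\|f_h-1\|_\alpha\le Cc$. So $(m_0+\lambda h^2,f_h)\in\mathcal F$ when $c$ is small. Multiplying the equality of lines by $h^2$ completes the proof. ∎

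### A.3. Proof of Theorem 4

Use (A.2), and let $P$ be the Taylor polynomial of $M$ at 0, of degree 2 if $s\le3$ and degree 3 otherwise. Then $\|M-P\|=O(h^{\min(s,4)})$. Put $\eta=h^{\min(\alpha,1)}$.

The linear part of $P$ is reproduced exactly, and its quadratic term is handled by (A.4). The lines of its cubic term differ from those under $g=1$ by $O(h^3\eta)=O(h^2\eta^2)$. Therefore
$$\theta_h(m,f)=\mathcal AP+\tfrac12h^2m''(x)\,\mathcal Bg+O(h^{\min(s,4,2+2\alpha)}).\tag{A.5}$$

(a) Let $T$ be the rule (2). The fitted values of $\mathcal Au^2$ are $\mu_2-t^2$, and those of $\mathcal Au^3$ are odd in $t$. Hence $T\mathcal AP=P(0)=m(x)$. By (A.1) and symmetry, $T\mathcal B$ annihilates linear functions. Since $g$ is within $O(h^{\min(\alpha,2)})$ of a linear function, (A.5) gives the result.

(b) We have $T^*(y)=\Gamma y(0)-\omega(\Gamma y)''(0)$. By Lemma 1, $T^*\mathcal AP=P(0)$ and $T^*\mathcal Bg=0$. Now apply (A.5). ∎

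### A.4. Proof of Theorem 5

Fix an integer $p\ge2$. For $\delta\in C(J)$ put
$$[\delta]=\max_{0\le i\le p+1}\ \sup_{t\in I}\Big|\int K(v)v^i\delta(t+v)\,dv\Big|,\qquad E_p(\delta)=\inf_{G\in\mathcal P_p}\|\delta-G\| .$$
Note that $[\delta]\le\|\delta\|$. The constants in the next three lemmas depend only on $k$, $p$ and $R$.

**Lemma 3.** *If $R\ge1$ and $\int K\delta=0$, then $[\delta]\le C\|\mathcal B\delta\|$.*

*Proof.* Choose $F$ with $F^{(d)}=\delta$. Let $\Phi$ solve $\mathcal D_0\Phi=\mathcal B\delta$ on $I$ with zero initial data at 0. By variation of constants, $\|\Phi\|_{C^r(I)}\le C\|\mathcal B\delta\|$. By Lemma 2,
$$(F_+,F_-)=\Phi+(Q_+,Q_-)+aZ\quad\text{on }I$$
for some $Q\in\mathcal P_d$ and $a\in\mathbb R$.

Both $1$ and $-1$ lie in $I$, and $F_+(-1)=F(0)=F_-(1)$. The same relation holds for $Q$. Hence $|az_0|\le2\|\Phi\|$. Since $I+1$ and $I-1$ cover $J$, we obtain
$$\|F-Q\|_{C^r(J)}\le C\|\mathcal B\delta\| .$$

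Let $c_1$ be the constant $Q^{(d)}$, so that $\delta-c_1=(F-Q)^{(d)}$. In each integral defining $[\delta-c_1]$, integrate by parts $k+1$ times. The first $k$ boundary terms vanish, and the remaining terms involve only $(F-Q)^{(r)}$. Thus $[\delta-c_1]\le C\|\mathcal B\delta\|$. Taking $i=0$ and $t=0$ shows that $|c_1|\le[\delta-c_1]$, and the lemma follows. ∎

**Lemma 4.** *Let $D\in\mathcal P_p$ and $\int K\delta=0$. Then*
$$\|D\|+[\delta]\le C\|\mathcal AD+\mathcal B\delta\|+CE_p(\delta).$$
*The last term may be omitted if $R>1$, or if $R=1$ and $p\le k+2$.*

*Proof.* Suppose that $G\in\mathcal P_p$, $\int KG=0$ and $\mathcal AD+\mathcal BG=0$ on $I$. This is a polynomial identity, so it holds on $\mathbb R$. Applying $\Gamma$ gives $D=0$ by Lemma 1. If $G$ had degree $j\ge1$, the second component of $\mathcal BG$ would have degree exactly $j-1$, since $\tau\neq0$. So $G$ is constant, and hence zero. By equivalence of norms in finite dimension,
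$$\|D\|+\|G\|\le C\|\mathcal AD+\mathcal BG\|\qquad\text{whenever }D,G\in\mathcal P_p\text{ and }\textstyle\int KG=0 .$$
For general $\delta$, there is such a $G$ with $\|\delta-G\|\le2E_p(\delta)$. This proves the first assertion.

Now let $y=\mathcal AD+\mathcal B\delta$, extending $\delta$ continuously to $\mathbb R$. By Lemma 1, $\Gamma y=\Gamma\mathcal AD\in\mathcal P_p$. If $R>1$, this polynomial is bounded by $C\|y\|$ on $[1-R,R-1]$. If $R=1$ and $p\le k+2$, all its derivatives at 0 are bounded by $C\|y\|$, by Lemma 1(c). In both cases Lemma 1(b) gives $\|D\|\le C\|y\|$. Then $\|\mathcal B\delta\|\le C\|y\|$, and Lemma 3 bounds $[\delta]$. ∎

**Lemma 5.** *There is an $\eta>0$ with the following property. Let $P_1,P_2\in\mathcal P_p$, where $P_1$ is a linear function plus $a(u^2+Q)$, with $a\in\mathbb R$, $Q\in\mathcal P_p$ and $\|Q\|\le\eta$. Let $g_1,g_2$ be continuous, with $\int Kg_i=1$ and $\|g_i-1\|\le\eta$. Then*
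$$\|P_2-P_1\|\le C\|\theta(P_2,g_2)-\theta(P_1,g_1)\|+C|a|E_p(g_2-g_1).$$
*The last term may be omitted if $R>1$, or if $R=1$ and $p\le k+2$.*

*Proof.* Put $D=P_2-P_1$, $\delta=a(g_2-g_1)$ and $\theta^i=\theta(P_i,g_i)$. Since $\theta(u^2+Q,g_1)=\mathcal Au^2+O(\eta)$, the residual of the first fit is
$$P_1(t+v)-\theta^1_0(t)-\theta^1_1(t)v=a\{q(v)+\zeta_t(v)\},$$
where $\zeta_t\in\mathcal P_p$ has coefficients $O(\eta)$, uniformly in $t\in I$. By the normal equations, this residual integrates to zero against $K(v)e(v)g_1(t+v)$. Hence (A.3), applied to $(P_2,g_2)$ with $y=\theta^1$, gives the exact identity
$$S_{g_2}(\theta^2-\theta^1)=\mathcal AD+\mathcal B\delta+\mathcal A\{D(g_2-1)\}+\int K(v)e(v)\zeta_t(v)\delta(t+v)\,dv .$$
Therefore
$$\|\mathcal AD+\mathcal B\delta\|\le C\|\theta^2-\theta^1\|+C\eta(\|D\|+[\delta]),$$
with $C$ independent of $\eta\le1/2$. Insert this in Lemma 4, and take $\eta$ small enough to absorb the last term into the left side. ∎

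We now prove the theorem. For $2<s'\le s$, let $p$ be the largest integer strictly less than $s'$. Given two pairs in $\mathcal F$, define $M_i,g_i$ by (A.2), and let $P_i$ be the Taylor polynomial of $M_i$ of degree $p$ at 0. Then $P_i(0)=m_i(x)$ and
$$\|\theta_h(m_i,f_i)-\theta(P_i,g_i)\|\le Ch^{s'} .$$
By (3) and (4), $P_1$ has the form required in Lemma 5, with $a=h^2m_1''(x)/2$ and $\|Q\|=O(h)$. The lemma therefore applies for small $h$.

* For any $R$, take $s'=s$. Since $E_p(g_2-g_1)=O(h^{\min(\alpha,p+1)})$ and $p+1\ge s$, we get (7) with exponent $\min(s,2+\alpha)$.
* For $R>1$, take $s'=s$ and omit the last term. This gives exponent $s$.
* For $R=1$, take $s'=\min(s,k+3)$, so that $p\le k+2$, and omit the last term. This gives exponent $\min(s,k+3)$. We use the better of this bound and the first.

This proves (7). The rule (8) is a finite-valued infimum of $\Lambda_0$-Lipschitz functions, so it is $\Lambda_0$-stable. At $y=\theta_h(m,f)$ it is at most $m(x)$, and by (7) it is at least $m(x)-Ch^{\min(s,\gamma)}$.

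It remains to remove (4) for large $R$. Take $s'=s$, and let $\eta$ be the constant of Lemma 5 for reach 2. Let $R\geq3$, and let $t_0$ maximize $|P_1''|$ on $[2-R,R-2]$. By rescaling and equivalence of norms on polynomials,
$$|P_1^{(j+2)}(t_0)|\le C_p(R-2)^{-j}|P_1''(t_0)|,\qquad j\ge1 .$$
So for $R\ge R_0(s,k)$, the polynomial $P_1(t_0+\cdot)$ has the form required at reach 2, with $a=P_1''(t_0)/2$, which may be zero. Apply Lemma 5 to $P_i(t_0+\cdot)$ and the renormalized $g_i(t_0+\cdot)$. It uses only lines indexed by $[t_0-2,t_0+2]\subset I$, and it bounds $P_2-P_1$ on $[t_0-3,t_0+3]$. This bounds $|P_2(0)-P_1(0)|$ up to a factor depending on $R$ and $p$, and (7) follows as before. ∎

### A.5. Proof of Theorem 1

The upper bounds follow from Theorems 4 and 5. A measure $L$ as in Theorem 4(a) exists for every $R$: put mass $\mu_2/(2R^2)$ at each of $\pm R$, and the remaining mass, possibly negative, at 0.

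For the lower bounds, fix a $\Lambda$-stable $T$ and let $b=\sup_{\mathcal F}|b_h(T;m,f)|$. Any two pairs in $\mathcal F$ satisfy
$$2b\ge|m_1(x)-m_2(x)|-\Lambda\|\theta_h(m_1,f_1)-\theta_h(m_2,f_2)\| .\tag{A.6}$$
A value rule satisfies $T(y)=T(y_0-ty_1,0)$. For such a rule, the last norm may be replaced by the distance between the fitted values.

For smooth, compactly supported $\psi$, write $\psi_h(w)=\psi\{(w-x)/h\}$. Then $\|h^a\psi_h\|_a$ is bounded as $h\to0$. The pair $(m_0,1)$ satisfies (3) and (4) with strict inequalities. Hence, for a small fixed $c>0$ and small $h$, we remain in $\mathcal F$ if we add $ch^s\psi_h$ to $m_0$. We also remain in $\mathcal F$ if we take $f$ proportional to $1+\lambda\psi_h$ or $\exp(\lambda\psi_h)$ with $|\lambda|\le ch^\alpha$.

*(i) Every rule has $b\ge c'h^s$.* Choose $\psi$ with $\psi(0)=1$ and with $\int|\psi|$ so small that $\|\mathcal A\psi\|\le1/(2\Lambda)$. Apply (A.6) to $(m_0,1)$ and $(m_0+ch^s\psi_h,1)$.

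*(ii) Value rules have $b\ge c'h^{\min(4,2+\alpha)}$.* Let $\lambda=ch^{\min(\alpha,2)}$. There is an $f$ with $(m_0,f)\in\mathcal F$ and $f(x+hu)\propto1+\lambda u^2$ on $J$. For $\alpha<2$, use a $\psi$ equal to $u^2$ on $J$. For $\alpha\ge2$, take $f(w)\propto1+c(w-x)^2$. By (A.1) and (A.4), the fitted values of $\theta_h(m_0,f)$, divided by $h^2$, are
$$\mu_2-t^2+\lambda\tau\Big(1-\frac{2t^2}{\mu_2}\Big)+O(\lambda^2)=\Big(1+\frac{2\lambda\tau}{\mu_2}\Big)(\mu_2-t^2)-\lambda\tau+O(\lambda^2).$$
They therefore agree, up to $O(\lambda^2h^2)$, with those of $(1+2\lambda\tau/\mu_2)m_0-\lambda\tau h^2$ under the uniform design. The two regression functions differ at $x$ by $\lambda\tau h^2$, so (A.6) gives the claim.

*(iii) Linear rules have $b\ge c'h^{\min(4,2+2\alpha)}$.* Let $\lambda=ch^{\min(\alpha,1)}$. There are $f_\pm$ with $(m_0,f_\pm)\in\mathcal F$ and $f_\pm(x+hu)\propto\exp(\pm\lambda u)$ on $J$. For $\alpha<1$, use a $\psi$ equal to $u$ on $J$. For $\alpha\ge1$, take $f_\pm(w)\propto\exp\{\pm c(w-x)\}$.

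Translating an exponential only multiplies it by a constant. Hence
$$\theta_h(m_0,f_\pm)(t)=h^2\big(t^2+a_0(\lambda),\ 2t\pm a_1(\lambda)\big),$$
where $a_0+a_1v$ is the least squares line for $v^2$ with weight $K(v)\exp(\lambda v)$. With $\phi(\lambda)=\int K(v)\exp(\lambda v)\,dv$,
$$a_0(\lambda)=\frac{(\phi'')^2-\phi'\phi'''}{\phi\phi''-(\phi')^2}=\mu_2-\frac{\tau\lambda^2}{2}+O(\lambda^4).$$
The average of the two families of lines is exactly $\theta_h(m_0+\Delta,1)$, where $\Delta=h^2\{a_0(\lambda)-\mu_2\}$. By linearity, the value of $T$ at this average is within $b$ of both $0$ and $\Delta$. Thus $2b\ge|\Delta|$, which gives the claim.

*(iv) If $R<1$, every rule has $b\ge c'h^{2+\alpha}$.* This follows from Theorem 3.

*(v) If $R=1$ and $k=1$, every rule has $b\ge c'h^{\max(4,2+\alpha)}$.* Here $\mu_2,\mu_4,\mu_6,\mu_8$ equal $1/5,\ 3/35,\ 1/21,\ 1/33$. So $\int v^jKq$ equals $\tau,\ 2\tau/3,\ 5\tau/11$ for $j=2,4,6$. Put
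$$D(u)=u^4-\frac43u^2+\frac{328}{2079},\qquad G(u)=\frac1\tau\Big(-\frac{u^6}{21}+\frac{2u^4}{45}+\frac{752u^2}{10395}\Big).$$
Expanding the powers of $t+v$ gives
$$\begin{aligned}\mathcal AD&=\Big(t^4-\tfrac2{15}t^2-\tfrac{241}{10395},\ \ 4t^3-\tfrac{20}{21}t\Big),\\ \mathcal BG&=\Big(-\tfrac57t^4-\tfrac{22}{105}t^2+\tfrac{835}{10395},\ \ -\tfrac{10}7t^5-\tfrac{16}7t^3+\tfrac23t\Big).\end{aligned}$$
Their sum is $\frac2{35}(5t^4-6t^2+1)(1,-5t)$. For $|t|\le1$ this equals $-\frac8{21}K(t)q(t)e(-t)$.

Let $\psi$ be a smooth probability density supported near 0. Since $Kqe$ is uniformly continuous, $\mathcal B\psi(t)$ tends uniformly to $K(t)q(t)e(-t)$ as the support shrinks. We can therefore fix $\psi$, depending only on $\Lambda$, so that $\delta=G+\frac8{21}\psi$ satisfies
$$\|\mathcal AD+\mathcal B\delta\|\le D(0)/(2\Lambda)\quad\text{on }[-1,1].$$

Extend $\delta$ from $J$ to a smooth function of compact support. With $\lambda=ch^{\max(2,\alpha)}$, take
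$$m(w)=m_0(w)+\lambda h^2D\{(w-x)/h\},\qquad f\propto1+\lambda\delta_h .$$
The polynomial $m-m_0$ has coefficients $O(c)$, because $\lambda\le ch^2$. So $(m,f)\in\mathcal F$ for small $c$. By (A.3),
$$\theta_h(m,f)-\theta_h(m_0,1)=\lambda h^2(\mathcal AD+\mathcal B\delta)+O(\lambda^2h^2).$$
Since $m(x)-m_0(x)=\lambda h^2D(0)$, inequality (A.6) gives $2b\ge\lambda h^2\{D(0)/2-O(\lambda)\}$, as claimed.

Bound (i) accounts for the minimum with $s$ in (5), including the case $\gamma=\infty$. The first row of Table 1 follows from (ii), the second from (iii) and (iv), and the rest of the third from (iv) and (v). Only (v) uses $k=1$, and all five bounds hold for every $\Lambda>0$. ∎

### A.6. Proof of Theorem 2

(a) Put $U_i=(X_i-x)/h$. The normal equations for $\hat\theta(t)$ have entries
$$(nh)^{-1}\sum_{i=1}^nK(U_i-t)(U_i-t)^jY_i^{\,l},\qquad j\le2,\quad l\in\{0,1\}.$$
Let $\xi(t)$ be such an entry minus its mean. Since $K$ is Lipschitz, $\xi$ is absolutely continuous. The summands and their derivatives vanish unless $|U_i-t|\le1$, so $E\{\xi(t)^2+\xi'(t)^2\}\le C/(nh)$. The inequality $\|\xi\|^2\le C\int_I(\xi^2+\xi'^2)$ then gives $E\|\xi\|^2\le C/(nh)$.

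The mean design matrices have eigenvalues at least $\mu_2/C_0$. Hence all the lines are unique with probability tending to one, and $\|\hat\theta-\theta_h(m,f)\|=O_p\{(nh)^{-1/2}\}$, uniformly under (3). Stability gives (a).

(b) By (a), there is an $A$ such that, for large $n$ and every pair in $\mathcal F$, the stochastic term is at most $A(nh)^{-1/2}$ in absolute value with probability at least $1/2$. By Section A.5, some pair has $|b_h|\ge c_1h^\rho$. If $c_1h^\rho\ge2A(nh)^{-1/2}$, the error for this pair is at least $c_1h^\rho/2$ with probability at least $1/2$, which suffices.

Otherwise $h^\rho\le C(nh)^{-1/2}$. Compare $(m_0,1)$ with $(m_0+\Delta,1)$, where $\Delta=\{2(R+1)nh\}^{-1/2}$. The estimator depends only on the design points and on the responses with $|X_i-x|\le(R+1)h$. The Kullback–Leibler divergence between the two laws of these data is $(R+1)nh\Delta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of the two pairs, the error is therefore at least $\Delta/2$ with probability at least $1/4$. ∎
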